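# Triple-Residual Adjustment and Minimax Rates for Heterogeneous Treatment Assignment Effects Under Non-adherence

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients may not take their assigned treatment, the effect of assignment can be estimated by standard backdoor adjustment (SBD) or conditional front-door adjustment (CFD). We ask how accurate any estimator can be, and find that both can be polynomially suboptimal. We assume full mediation, no unobserved confounding, positivity, Hölder-smooth regressions, and an unknown density of $d$ covariates that is bounded above and below. When the nuisance smoothness exponents $s_T,s_A,s_Y$ are at most one, we determine the pointwise minimax rate up to constants, for all effect sizes. The rate depends on whether non-adherence is *asymmetric*, meaning that its frequency differs between the two arms by a fixed margin. Under asymmetry, the worst-case rate for the assignment effect does not depend on the smoothness of the baseline outcome. If assignment also has a non-vanishing effect on intake, the rate for the intake effect has a new exponent involving all three nuisance functions. In that setting, with constant effects and arbitrary positive exponents, the intake effect is root-$n$ estimable exactly when $s_T+s_A+s_Y\ge d/2$. The classical condition is $s_A+s_Y\ge d/2$.

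**Data and Code Availability** This work is theoretical and uses no data or code.

## 1. Introduction

We study the limits of learning heterogeneous assignment effects from observational data with non-adherence. A clinician controls the prescription $T$, while the patient controls the intake $A$. The relevant target is therefore the conditional average treatment effect of the assignment (CATEA) on an outcome $Y$.

Chen, Chang and Wiens (2025) compared two estimators of the CATEA. SBD discards intake. CFD multiplies the effect of assignment on intake by the effect of intake on the outcome. Within one covariate stratum, they showed that CFD has lower variance when effects are small. They also proposed LobsterNet, which shares nuisance models across arms, and found that sharing helps empirically.

Their analysis leaves open how much intake records are worth with continuous covariates, and whether either adjustment extracts their full value. We show that neither need do so. Imperfect covariate matching biases the intake–outcome covariance by nearly the same amount in both arms. The causal part of that covariance differs between arms whenever their non-adherence rates differ. Contrasting the arms removes the leading bias and keeps the signal.

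Our contributions, under the assumptions of Section 3.5, are these:

- For nuisance exponents at most one, we find the minimax rate for the CATEA at every effect size, with and without asymmetry (Theorem 1).
- In the same range, we find the minimax rate for the intake effect. Under asymmetry it can be polynomially faster than the known minimax rate for conditional treatment effects (Theorem 2).
- For all positive exponents, we characterize when the ordinary regression rate is attainable (Theorem 3).
- We construct triple-residual adjustment (TRA), which attains the improved rates without estimating the covariate density.

## 2. Related Work

Comparisons of backdoor and front-door methods have concerned variance and robustness (Gupta et al., 2021; Rahier et al., 2021; Gorbach et al., 2023; Chen et al., 2025). In contrast, we compare convergence rates over all estimators.

Robins et al. (2009) established the condition $s_A+s_Y\ge d/2$ for root-$n$ estimation of causal functionals. Kennedy et al. (2024) found the pointwise minimax rate for a conditional effect with two nuisance functions. Liu and Neykov (2026) treated global losses. Hou and Li (2026) proved the pointwise lower bound for uniform design and showed that rough designs can slow estimation. Our two-variable rates at unit signal strength are those of Kennedy et al. The three-variable rate, the role of asymmetry and the dependence on effect sizes are, to our knowledge, new.

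The moment behind TRA is not new. Lewbel (2012), Tchetgen Tchetgen et al. (2021) and Sun et al. (2022) use it for identification with invalid instruments. We show that it improves minimax rates when the instrument is valid and nothing is confounded. Higher-order bias also arises from non-Gaussian treatment noise (Mackey et al., 2018) and in difference-in-differences designs (Lipkovitz, 2026). Jin et al. (2025) prove that double machine learning is structure-agnostically optimal for a binary treatment, in a model without an assignment variable.

Our proofs borrow several tools. Close-pair differences, Gaussian moment matching and the use of small clusters follow Shen et al. (2020). Aronow and Lopatto (2026) also construct priors with prescribed moments. Fitting different nuisances on different observations follows Newey and Robins (2018), and Hou and Li use interpolation stencils. The main additional ingredient is the multiscale prior of Appendix B.

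## 3. Background

### 3.1 Problem setup

We observe $n$ i.i.d. copies of $(X,T,A,Y)$, with $X\in[0,1]^d$, binary $T$ and $A$, and $Y\in[0,1]$. Write

$$\pi(x)=P(T=1\mid x),\qquad p_t(x)=P(A=1\mid T=t,x),\qquad \Delta_A=p_1-p_0 .$$

In the causal model of Chen et al., $X$ contains all confounders and intake fully mediates assignment. Hence

$$\mathbb E[Y\mid A,T,X]=\mu(X)+\Delta_Y(X)A. \tag{1}$$

Since $A$ is binary, (1) imposes no functional form. The intake effect is $\Delta_Y$ and the CATEA is $\Phi=\Delta_A\Delta_Y$. We estimate both at a point $x_0$, under mean absolute error.

### 3.2 Non-adherence settings

The non-adherence rates in the two arms are $1-p_1$ and $p_0$. We call their difference $\kappa=1-p_1-p_0$ the *asymmetry*. One-sided non-adherence has $p_0=0$, so it is asymmetric whenever $p_1$ is bounded away from one.

### 3.3 SBD-based and CFD-based approaches

An SBD-based estimator uses only $(X,T,Y)$. A CFD-based estimator compares intake groups within each arm. It therefore remains valid if $\mu$ in (1) is replaced by arm-specific functions $\mu_0,\mu_1$, in which case the CFD formula still equals $\Delta_A\Delta_Y$. We use these two properties to define benchmarks.

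### 3.4 TRA-based approach

**Proposition 1.** *Under (1), for any functions $\tilde\pi,\tilde p_0,\tilde\mu$ of $X$,*

$$\mathbb E\big[(T-\tilde\pi)(A-\tilde p_0-\Delta_AT)(Y-\tilde\mu-\Delta_YA)\mid X\big]=(\pi-\tilde\pi)(p_0-\tilde p_0)(\mu-\tilde\mu).$$

*Moreover, $\operatorname{Cov}(A,Y\mid T=1,X)-\operatorname{Cov}(A,Y\mid T=0,X)=\kappa\Phi$.*

*Proof.* Let $\epsilon_T=T-\pi$, $\epsilon_A=A-p_T$ and $\epsilon_Y=Y-\mu-\Delta_YA$. Each has mean zero given the variables preceding it, so every product of distinct ones has mean zero given $X$. This gives the first identity. The second follows from $p_1(1-p_1)-p_0(1-p_0)=\kappa\Delta_A$. ∎

### 3.5 Assumptions

Let $\mathcal H^s(r)$ contain the functions whose derivatives through order $\lceil s\rceil-1$ are bounded by $r$, with the top derivatives $(s-\lceil s\rceil+1)$-Hölder with constant $r$. Let $\mathcal H^\infty(r)$ contain the constants in $[-r,r]$, and set $1/\infty=0$.

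Fix $s_T,s_A,s_Y>0$ and $\max(s_T,s_A,s_Y)\le\gamma\le\infty$. The effect sizes $\alpha,\beta\in(0,1]$ may depend on $n$.

**Assumption 1 (Positivity).** The density of $X$ lies in $[f_0,1/f_0]$ for a fixed $f_0\in(0,1]$, and $\pi,p_1\in[0.1,0.9]$.

**Assumption 2 (Smoothness).** Equation (1) holds, with $\pi\in\mathcal H^{s_T}(1)$, $p_0\in\mathcal H^{s_A}(1)$ and $\mu\in\mathcal H^{s_Y}(1)$.

**Assumption 3 (Effects).** $\Delta_A\in\mathcal H^\gamma(\alpha)$, $\Delta_Y\in\mathcal H^\gamma(1)$ and $|\Delta_Y(x_0)|\le\beta$.

**Assumption 4 (Asymmetry).** $|\kappa|\ge0.1$ everywhere.

## 4. Theoretical Analysis

### 4.1 Setup

We compare four minimax risks for $\Phi(x_0)$.

| Risk | Model | Data used |
|---|---|---|
| $R_{\rm asym}$ | Assumptions 1–4 | all |
| $R_{\rm med}$ | Assumptions 1–3 | all |
| $R_{\rm CFD}$ | Assumptions 1–4, allowing $\mu_0,\mu_1\in\mathcal H^{s_Y}(1)$ to differ | all |
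| $R_{\rm SBD}$ | Assumptions 1–4 | $(X,T,Y)$ |

For a set $U$ of two or three of the variables $T,A,Y$, let $\sigma$ be the sum of its two largest exponents. Let $\tau$ be the remaining exponent, with $\tau=0$ for a pair. For a signal strength $v\in(0,1]$, define

$$\rho_U(v)=1\wedge\max\Big\{(nv^2)^{-\frac1{2+d/\gamma}},\ \big(n^{2+\tau/\sigma}v^{2+d/\sigma}\big)^{-\frac1{2+d/\gamma+d/\sigma}}\Big\}. \tag{2}$$

All bounds hold for large $n$, with constants depending only on $d,\gamma,s_T,s_A,s_Y,f_0$.

### 4.2 Minimax Bounds

**Theorem 1 (Assignment effect).** *Let $\Psi(\rho)=\alpha\beta\,\rho_{TA}(\alpha)+\alpha(\beta\wedge\rho)$. If $s_T,s_A,s_Y\le1$, then*

$$
\begin{aligned}
R_{\rm asym}&\asymp\Psi\big(\rho_{AY}(1)\wedge\rho_{TAY}(\alpha)\big), &\qquad R_{\rm CFD}&\asymp\Psi\big(\rho_{AY}(1)\big),\\
R_{\rm med}&\asymp\Psi\big(\rho_{AY}(1)\wedge\rho_{TY}(\alpha)\big), & R_{\rm SBD}&\gtrsim\Psi\big(\rho_{TY}(\alpha)\big).
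\end{aligned}
$$

*The lower bounds hold for all positive exponents, even with uniform $X$ and binary $Y$.*

**Theorem 2 (Intake effect).** *Take $\beta=1$ and add the condition $|\Delta_A(x_0)|\ge\alpha/10$ to Assumptions 1–4. If $s_T,s_A,s_Y\le1$, the minimax risk for $\Delta_Y(x_0)$ is of order $\rho_{AY}(1)\wedge\rho_{TAY}(\alpha)$. The lower bound holds for all positive exponents. For $\alpha=1$, with the exponents ordered as $s_1\ge s_2\ge s_3$, this rate is*

$$n^{-\frac1{2+d/\gamma}}\ \vee\ n^{-\frac{2s_1+2s_2+s_3}{d+(s_1+s_2)(2+d/\gamma)}}.$$

**Theorem 3 (Thresholds).** *Allow any positive exponents, take $\alpha=\beta=1$, and let $s^*=d/(2+d/\gamma)$. The regression rate $n^{-1/(2+d/\gamma)}$ is attainable:*

1. *for $\Phi(x_0)$ under Assumptions 1–4, if and only if $s_T+s_A\ge s^*$;*
2. *for $\Phi(x_0)$ under Assumptions 1–3, if and only if $s_T+s_A\ge s^*$ and $s_Y+\max(s_T,s_A)\ge s^*$;*
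3. *for $\Delta_Y(x_0)$ in the model of Theorem 2, if and only if $s_T+s_A+s_Y\ge s^*$.*

Appendix A proves the upper bounds. Appendices B and C prove the lower bounds.

### 4.3 Analytical Comparison

Here the exponents are at most one. Note that $\rho_{TAY}(v)\le\rho_U(v)$ for every pair $U$.

**Under asymmetry, the baseline outcome can be arbitrarily rough.** For $\alpha=\beta=1$ we get $R_{\rm asym}\asymp\rho_{TA}(1)$, whatever the value of $s_Y>0$. The effect of assignment on the outcome is then as easy to learn as its effect on intake. Both benchmarks are polynomially slower if $s_Y$ is strictly the smallest exponent and $s_Y+\max(s_T,s_A)<s^*$.

**The gain requires both sharing and asymmetry.** $R_{\rm CFD}$ drops the shared outcome model and $R_{\rm med}$ drops asymmetry. Either change removes the three-variable rate. Sharing across arms, which motivates LobsterNet, can therefore change the attainable exponent.

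**Small effects favor intake records.** Suppose effects are constant and every pair of exponents sums to at least $d/2$. Then $R_{\rm CFD}\asymp\min\{\alpha\beta,(\alpha+\beta)/\sqrt n\}$, while $R_{\rm SBD}\gtrsim\min\{\alpha\beta,1/\sqrt n\}$. This is a minimax counterpart of the variance comparison of Chen et al.

### 4.4 Numerical Comparison

Each entry below is the exponent $e$ in a risk of order $n^{-e}$, computed from Theorem 1 with $\alpha=1$.

| $d$ | $\gamma$ | $(s_T,s_A,s_Y)$ | $\beta$ | $R_{\rm SBD}$ | $R_{\rm CFD}$ and $R_{\rm med}$ | $R_{\rm asym}$ |
|---|---|---|---|---|---|---|
| 4 | $\infty$ | $(1,1,1/4)$ | $1$ | $\le5/13$ | $5/13$ | $1/2$ |
| 6 | $\infty$ | $(1,1,1)$ | $n^{-1/10}$ | $\le2/5$ | $2/5$ | $1/2$ |
| 20 | 10 | $(1,1,1)$ | $n^{-1/10}$ | $\le1/7$ | $1/7$ | $5/28$ |

## 5. Implementing TRA

### 5.1 Scales

A tuning pair $(v,\rho)$ determines three lengths:

$$h=\rho^{1/\gamma},\qquad L=n^{-1/d},\qquad \ell=\ell(v,\rho)=\big(n^2h^dv^2\rho^2\big)^{-1/d}.$$

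Rearranging (2) gives two facts.

- **(F1)** If $\rho=\rho_U(v)<1$, then $\ell\le L$ and $\ell^\sigma L^\tau\le v\rho$.
- **(F2)** If $\rho\le\rho_U(v)$ and $\ell\le L$, with at least one inequality strict, then $v\rho\le\ell^\sigma L^\tau$.

Every $\rho$ we use is at least $n^{-1/(2+d/\gamma)}$, so $h/L$ grows polynomially in $n$.

Choose a cube $W\subset[0,1]^d$ of side $h$ containing $x_0$. Partition it into equal *coarse* cubes with side in $[L/2,L]$. Partition each of these into equal *fine* cubes with side in $[\ell/2,\ell]$. Write $\|\cdot\|$ for the supremum norm on $W$.

### 5.2 Statistics

Let $J=\lceil\gamma\rceil-1$, or $J=0$ if $\gamma=\infty$. Candidate effects $P_A,P_Y$ are polynomials of degree at most $J$ and norm at most $C_0$. The constant $C_0$ is large enough to admit the Taylor polynomials $P_A^*,P_Y^*$ of $\Delta_A,\Delta_Y$ at $x_0$. Set

$$V^T=T,\qquad V^A=A-P_A(X)T,\qquad V^Y=Y-P_Y(X)A.$$

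For a polynomial $Q$, let $\bar Q(x)$ be its value at the center of the coarse cube containing $x$. For a pair $U=\{j,k\}$, define

$$S_U(Q)=\frac1{n^2h^d\ell^d}\sum\bar Q(X_i)\,(V^j_i-V^j_{i'})(V^k_i-V^k_{i'}),$$

summing over distinct $i,i'$ in a common fine cube. For $S_{AY}$, set $P_A=0$ and keep only observations with $T=1$.

For $S_{TAY}$, let $j,k$ be the two smoothest variables and $l$ the third. Multiply each summand by $V^l_i-V^l_{i''}$, and sum also over all further observations $i''$ in the same coarse cube.

Finally, let $|S_U|_*=\sup\{|S_U(Q)|:\deg Q\le2J,\ \|Q\|\le1\}$.

### 5.3 Estimator

For a given tuning pair, define three fits:

1. $\hat P_A$ minimizes $|S_{TA}|_*$.
2. $\tilde P_Y$ minimizes $|S_{AY}|_*$.
3. $\hat P_Y$ minimizes $|S_U|_*+u_T\|P_Y-\tilde P_Y\|$, with $P_A=\hat P_A$.

Here $U=TAY$ under asymmetry and $U=TY$ otherwise. We set $u_j=\ell^{s_j}$, except that $u_l=L^{s_l}$ when the tuning pair is $(\alpha,\rho_{TAY}(\alpha))$.

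Let $\hat\Delta_A=\hat P_A(x_0)$ with tuning $(\alpha,\rho_{TA}(\alpha))$, or $\hat\Delta_A=0$ if $\rho_{TA}(\alpha)=1$.

If $\rho_U(\alpha)<\rho_{AY}(1)$, let $\hat\Delta_Y=\hat P_Y(x_0)$, running all three fits with tuning $(\alpha,\rho_U(\alpha))$. Otherwise, and always in the CFD model, let $\hat\Delta_Y=\tilde P_Y(x_0)$ with tuning $(1,\rho_{AY}(1))$.

Clip $\hat\Delta_Y$ to $[-\beta,\beta]$ and output $\hat\Phi=\hat\Delta_A\hat\Delta_Y$.

## 6. Conclusion

We determined how accurately assignment and intake effects can be learned under full mediation with rough nuisance functions. Asymmetric non-adherence supplies information that neither adjustment formula uses, and this information can improve the convergence rate.

**Limitations.** When an exponent exceeds one, we prove the thresholds and lower bounds but not matching rates below the thresholds. The upper bounds cover one-sided non-adherence, while the lower bounds use two-sided distributions. Tuning requires the exponents and effect-size bounds. Effects must be smooth on the additive scale, and intake must be recorded correctly. We have not evaluated TRA empirically.

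## Appendix A. Upper Bound Proofs

Until A.4, the exponents are at most one.

### A.1 Bound the variance

The summands of $S_U(Q)$ are bounded, and their expected number is of order $n^2h^d\ell^d=(v\rho)^{-2}$. Tuples with disjoint indices are independent. Any contributing tuple that shares an index with a given one lies in the same coarse cube. The number of observations in that cube has bounded moments of every fixed order. Hence $\operatorname{Var}S_U(Q)\lesssim(v\rho)^2$.

The statistic is multi-affine in the coefficients of $Q,P_A,P_Y$. In coordinates rescaled to $W$, these range over bounded sets of fixed dimension. Let $\bar S_U$ denote the expectation at fixed candidates. Applying the variance bound to each coefficient of the statistic gives a random $N\ge1$ with $\mathbb EN^2\lesssim1$ such that

$$|S_U-\bar S_U|_*\le Nv\rho\quad\text{for all }U,P_A,P_Y. \tag{3}$$

### A.2 Compute the mean

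Put $D_A=\Delta_A-P_A$, $D_Y=\Delta_Y-P_Y$ and $\omega=\pi(1-\pi)$. Centered given $X$, the variables $V^T,V^A,V^Y$ equal

$$\epsilon_T,\qquad \epsilon_A+D_A\epsilon_T,\qquad \epsilon_Y+D_Y(\epsilon_A+\Delta_A\epsilon_T).$$

Since $\mathbb E[\epsilon_T\epsilon_A^2\mid X]=\omega\kappa\Delta_A$, their mixed moments are

$$C_{TA}=\omega D_A,\quad C_{TY}=\omega\Delta_AD_Y,\quad C_{AY}=O(|D_Y|),\quad C_{TAY}=\omega\kappa\Delta_AD_Y+O(|D_AD_Y|).$$

For $S_{AY}$ we condition on $T=1$, and the covariance is exactly $p_1(1-p_1)D_Y$. This also holds in the CFD model.

Let $\delta_j$ be the mean of the difference in $V^j$, given the covariates of a tuple. Then

$$|\delta_T|\lesssim u_T,\qquad|\delta_A|\lesssim u_A+\|D_A\|,\qquad|\delta_Y|\lesssim u_Y+\|D_Y\|. \tag{4}$$

For $S_{AY}$ we have $|\delta_A|\lesssim u_A$, since $p_1$ is $s_A$-smooth.

The conditional mean of a product of two differences is $C_{jk}(X_i)+C_{jk}(X_{i'})+\delta_j\delta_k$. For three differences it is

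$$C_{TAY}(X_i)+\delta_jC_{kl}(X_i)+\delta_kC_{jl}(X_i)+\delta_l\{C_{jk}(X_i)+C_{jk}(X_{i'})\}+\delta_j\delta_k\delta_l.$$

Integrating over the covariates gives, for $\|Q\|\le1$,

$$\bar S_U(Q)=h^{-d}\int_Ww_U\bar QF_U+O(e_U).$$

Here $|w_U|\asymp1$ and $w_U$ has constant sign. For $U=TAY$ this uses Assumption 4 and the continuity of $\kappa$. The other quantities are:

| $U$ | $F_U$ | $e_U$ |
|---|---|---|
| $TA$ | $D_A$ | $u_T(u_A+\Vert D_A\Vert)$ |
| $AY$ | $D_Y$ | $u_A(u_Y+\Vert D_Y\Vert)$ |
| $TY$ | $\Delta_AD_Y$ | $u_T(u_Y+\Vert D_Y\Vert)$ |
| $TAY$ | $\Delta_AD_Y$ | $u_Tu_Au_Y+u_T\Vert D_Y\Vert+u_Y\Vert D_A\Vert+\Vert D_A\Vert\Vert D_Y\Vert+u_A\Vert\Delta_AD_Y\Vert$ |

By Taylor's theorem, $F_U$ is within $O(t_U)$ of a polynomial $Q_0$ of degree at most $2J$. Here $t_{AY}=\rho$, and $t_U=\alpha\rho$ otherwise. If $Q_0\ne0$, take $Q=Q_0/\|Q_0\|$. Equivalence of norms gives $h^{-d}\int_WQ^2\gtrsim1$ and $\|\bar Q-Q\|\lesssim L/h\to0$. Therefore

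$$\|F_U\|\lesssim|\bar S_U|_*+e_U+t_U,\qquad|\bar S_U|_*\lesssim\|F_U\|+e_U. \tag{5}$$

### A.3 Analyze the fits

Compare each of the first two minimizers with the Taylor polynomial, using (3) and (5). The terms $u_T\|D_A\|$ and $u_A\|D_Y\|$ can be absorbed on the left, because $u_j\to0$. This gives

$$\|\Delta_A-\hat P_A\|\lesssim u_Tu_A+\alpha\rho+Nv\rho,\qquad\|\Delta_Y-\tilde P_Y\|\lesssim u_Au_Y+N\rho. \tag{6}$$

By (F1), at their own tunings these fits have mean errors $O(\alpha\rho_{TA}(\alpha))$ and $O(\rho_{AY}(1))$.

For the third fit, $v=\alpha$ and $\rho=\rho_U(\alpha)<\rho_{AY}(1)$. Since $\ell(1,\rho)\le\ell\le L$, (F2) gives $\rho\le u_Au_Y$. Together with (F1),

$$u_Tu_Au_Y\le\prod_{j\in U}u_j\le\alpha\rho\le\alpha u_Au_Y,$$

so $u_T\le\alpha$. Now (6) gives $u_T\|\Delta_Y-\tilde P_Y\|\lesssim N\alpha\rho$. It also gives, for every candidate $P_Y$,

$$e_U\lesssim N\alpha\rho+u_T\|D_Y\|+u_A\|\Delta_AD_Y\|.$$

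At $P_Y^*$ we have $\|D_Y\|\lesssim\rho$, so the criterion is $O(N\alpha\rho)$. The minimizer therefore satisfies $|S_U|_*+u_T\|D_Y\|\lesssim N\alpha\rho$. Applying (3) and (5), and absorbing $u_A\|\Delta_AD_Y\|$, we obtain

$$\|\Delta_A(\Delta_Y-\hat P_Y)\|\lesssim N\alpha\rho.$$

With (6), this proves the upper bound in Theorem 2. Clipping cannot increase the error and makes it at most $2\beta$. The upper bounds in Theorem 1 then follow from

$$|\hat\Phi-\Phi|\le\beta|\hat\Delta_A-\Delta_A|+|\Delta_A|\,|\hat\Delta_Y-\Delta_Y|\quad\text{at }x_0.$$

### A.4 Extend to arbitrary exponents

By (2), $\rho_U(1)$ equals the regression rate if $\sigma+\tau\ge s^*$, and is polynomially larger otherwise. Necessity in Theorem 3 thus follows from the lower bounds. For sufficiency, every fit that is used has $v=1$ and $\ell=L$. We change only the differences.

Consider polynomials of degree at most $\lceil\max_js_j\rceil-1$. Fix a unisolvent set of interpolation nodes inside the unit cube. Surround the nodes by disjoint balls so small that the Lagrange basis stays bounded as the nodes move within them. Copy these balls into each coarse cube.

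A tuple now consists of an anchor $i$ in a coarse cube and, for each $j\in U$, a separate group with one observation in each ball. Replace the difference in $V^j$ by $V^j_i$ minus the interpolant of that group at $X_i$.

The argument of A.1 is unchanged. Interpolation reproduces Taylor polynomials, so (4) holds with $u_j=L^{s_j}$. The groups are conditionally independent, so the mean formulas in A.2 hold with the terms at $X_{i'}$ removed. Hence (5) and A.3 apply, which proves Theorem 3. ∎

## Appendix B. A Multiscale Prior

The lower bound requires nuisance functions whose joint third moment imitates an intake effect. That moment must be invisible to almost all pairs and triples of observations.

Distances are in the supremum norm. A function has *scale $\lambda$ and amplitude $u$* if its derivatives of each order $k\ge0$ are $O(u\lambda^{-k})$. For $\lambda\le1$, it then lies in $\mathcal H^s(Cu\lambda^{-s})$. In this appendix, $\sigma$ and $\tau$ refer to $U=TAY$, so $\sigma\ge2\tau>0$.

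**Lemma 1.** *Fix an integer $K\ge4$ and $c_1>0$. There is $c>0$ such that, whenever $0<\lambda\le L$ and $|\theta|\le c\lambda^\sigma L^\tau$, some random function $g=(g_T,g_A,g_Y)$ has the following properties.*

*(a) Each $g_j$ lies in $\mathcal H^{s_j}(c_1)$, satisfies $|g_j|\le L^\tau$, and has scale $\lambda$ and amplitude $L^\tau$.*

*(b) Restrictions of $g$ to sets more than $20L$ apart are mutually independent.*

*(c) Every joint cumulant of order at most $K$ that contains $g_Y$ an odd number of times vanishes, except*

$$\operatorname{cum}\big(g_T(x_1),g_A(x_2),g_Y(x_3)\big)=\theta\,G(x_1,x_2,x_3).$$

*(d) $G$ is uniformly bounded and $G(x,x,x)=1$. It vanishes if two arguments coincide and the third is at least $6\lambda$ away. For each $x_1$, the set $\{(x_2,x_3):G\ne0\}$ has measure $O(\lambda^dL^d)$.*

### B.1 Construct the kernel

Take smooth $\phi,\psi$ with values in $[0,1]$. Let $\phi$ be supported in $[-1,1]^d$, with integer translates summing to one. Let $\psi$ equal one on $[-2,2]^d$ and be supported in $[-3,3]^d$. For a length $b$, write $\phi_z(x)=\phi(x/b-z)$ and similarly $\psi_z$. Define

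$$\Gamma_b(x_1,x_2,x_3)=\frac13\sum_{\rm cyc}\sum_{z\in\mathbb Z^d}\phi_z(x_1)\psi_z(x_2)\psi_z(x_3),\qquad k_b(x,x')=\Gamma_b(x,x,x').$$

The function $\Gamma_b$ is symmetric. It equals one on triples of diameter at most $b$, and zero on triples of diameter at least $6b$.

Let $\lambda_r=4^r\lambda$ and $L_r=8^{-r}L$. Let $R$ be the largest $r\ge0$ with $6\lambda_r\le L_r$, or zero if there is none. Then $\lambda_R\le L_R\le192\lambda_R$. Define

$$2G=\sum_{\rm cyc}k_\lambda(x_1,x_2)k_L(x_2,x_3)-\sum_{r=1}^R\sum_{\rm cyc}k_{\lambda_r}(x_1,x_2)\,(k_{L_{r-1}}-k_{L_r})(x_2,x_3)-\Gamma_{L_R}. \tag{7}$$

The difference $k_{L_{r-1}}-k_{L_r}$ is supported on distances between $L_r$ and $48L_r$. These ranges have bounded overlap, so $G$ is bounded. Each range also misses the support of $k_{\lambda_r}$.

Evaluate (7) at $(x,x,x')$. The $r$-th cyclic sum reduces to $(k_{L_{r-1}}-k_{L_r})(x,x')$. These terms telescope with $\Gamma_{L_R}$ and cancel the term $k_L(x,x')$ of the first sum. What remains is

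$$2G(x,x,x')=k_\lambda(x,x')k_L(x',x)+k_\lambda(x',x).$$

This equals two at $x=x'$ and vanishes at distances of at least $6\lambda$. Cyclic symmetry covers the other positions of $x'$.

For fixed $x_1$, the support has measure at most $C\sum_{r=0}^R(\lambda_rL_r)^d\lesssim(\lambda L)^d$. This proves (d).

### B.2 Realize the kernel as a cumulant

Split the differences in (7), and assign the first sum to level $0$ and the last term to level $R$. Each level $r$ then has boundedly many terms. Up to sign, each has the form

$$\sum_P\sum_Qe_{PQ}(x_i)\,e'_{PQ}(x_j)\,e''_P(x_k), \tag{8}$$

where $(i,j,k)$ permutes $(1,2,3)$, identified with $(T,A,Y)$. To see this, expand the coarser kernel into bumps indexed by $P$ and the finer one into bumps indexed by $Q$. Keep only pairs with intersecting supports. For $\Gamma_{L_R}$, each $P$ has a single $Q$.

The three families have unit amplitude and bounded overlap. Their scales satisfy $b_i,b_j\in[\lambda_r,L]$ and $b_k\in[L_r,L]$. All functions attached to one $P$ are supported in a set of diameter at most $18L$. Moreover,

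$$b_i^{s_i}b_j^{s_j}b_k^{s_k}\ge\lambda_r^\sigma L_r^\tau=2^{r(2\sigma-3\tau)}\lambda^\sigma L^\tau\ge2^{r\tau}\lambda^\sigma L^\tau. \tag{9}$$

Gauss–Hermite quadrature gives a random variable, bounded by some $M$, whose first $K$ moments are standard normal. Take independent copies $\zeta_P,Z_{PQ},Z'_{PQ}$, with fresh copies for every term. Put $\varrho_P=\zeta_P/M$. The term (8) contributes

$$w_i\sum Z_{PQ}e_{PQ},\qquad w_j\sum\Big(\varrho_PZ_{PQ}+\sqrt{1-\varrho_P^2}\,Z'_{PQ}\Big)e'_{PQ},\qquad w_k\sum\zeta_Pe''_P$$

to $g_i,g_j,g_k$ respectively. Choose the weights so that $w_iw_jw_k=\pm M\theta/2$, with the sign of the term.

By (9), we can arrange $|w_i|\le C c^{1/3}2^{-r\tau/3}b_i^{s_i}$, and likewise for $j$ and $k$. Summing the geometric series proves (a) for small $c$. The supports give (b).

For (c), apply linear combinations of point evaluations to the three contributions. Write $\mathsf x_{PQ},\mathsf y_{PQ},\mathsf z_P$ for their values on $w_ie_{PQ},w_je'_{PQ},w_ke''_P$. Conditional on $\zeta$, the moment generating function agrees through degree $K$ with

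$$\exp\Big\{\tfrac12\sum_{P,Q}(\mathsf x_{PQ}^2+\mathsf y_{PQ}^2)+\sum_P\zeta_P\Big(\mathsf z_P+M^{-1}\sum_Q\mathsf x_{PQ}\mathsf y_{PQ}\Big)\Big\}.$$

After averaging over $\zeta$, the cumulant generating function agrees through degree $K$ with

$$\tfrac12\sum_{P,Q}(\mathsf x_{PQ}^2+\mathsf y_{PQ}^2)+\tfrac12\sum_P\Big(\mathsf z_P+M^{-1}\sum_Q\mathsf x_{PQ}\mathsf y_{PQ}\Big)^2.$$

Only the cubic cross term is odd in any coordinate. It gives the cumulant $\pm\theta/2$ times (8). Cumulants add over independent terms, which proves (c). ∎

## Appendix C. Lower Bound Proofs

### C.1 Reduce to clusters

We use Le Cam's bound. If two priors give the target the values $\pm t$, and their mixtures have squared Hellinger distance $H^2\le1/4$, then the minimax risk is at least $t/2$.

We tune the priors to $n$ but allow only $n'\le\varepsilon n$ observations, with the constant $\varepsilon$ chosen last. This suffices because (2) changes by a constant factor when $n$ does. Throughout, $X$ is uniform and $Y$ is binary.

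Link design points within distance $20L$, and call the connected components *clusters*. Fix the positions of $j\le3$ points. By counting rooted forests, the probability that they connect to at least $k\ge1$ others is at most

$$\binom{n'}kj(j+k)^{k-1}(40L)^{dk}\le C(C\varepsilon)^k. \tag{10}$$

For any fixed $C'$ and small $\varepsilon$, the cluster size $\nu$ therefore satisfies $\mathbb E\,C'^{\,\nu}\lesssim1$, conditionally on these positions. Also, with probability $1-o(1)$, every cluster has diameter at most $h$.

A *sign field* at scale $b$ is $\xi(x)=\sum_z\epsilon_z\chi(x/b-z)$, with independent uniform signs $\epsilon_z$. Here $\chi$ is smooth, is supported in $[-1,1]^d$, and satisfies $\sum_z\chi(\cdot-z)^2=1$. Thus $\xi$ has a symmetric law and $\mathbb E\xi(x)^2=1$. Its values at points pairwise at least $2b$ apart are independent.

Let $\varphi$ be a bump of scale $h$ and unit amplitude, supported within $h$ of $x_0$, with $\varphi(x_0)=1$. If $\gamma=\infty$, take $\varphi\equiv1$.

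### C.2 Define the priors under asymmetry

Let $\rho=\rho_{AY}(1)\wedge\rho_{TAY}(\alpha)$, $\ell=\ell(1,\rho)$ and $\lambda=\ell(\alpha,\rho)$. Then $L^2\le\ell\le\lambda$. Put $\eta_0=c(\beta\wedge\rho)$ and $\eta=\eta_0\varphi$. The two priors have

$$\Delta_A\equiv\alpha_0=\alpha/10,\qquad\Delta_Y=\pm\eta,\qquad\mu=\tfrac12\pm m,$$

with the same law for $(\pi,p_0,m)$.

First suppose $\lambda<L$. By (F2),

$$\rho\le\ell^{s_A+s_Y},\qquad\alpha\rho\le\lambda^\sigma L^\tau. \tag{11}$$

Let $w_0=(1/2-\alpha_0)/4$. Take $g$ from Lemma 1 with $\theta=\eta_0\alpha_0w_0$ and $K\ge d/\tau$. Independently, take sign fields $\xi_0$ at scale $\ell$ and $\xi_1,\dots,\xi_4$ at scale $\lambda$. Set $u=c_1\ell^{s_A}$, $u_T=c_1\lambda^{s_T}$ and $u_A=c_1\lambda^{s_A}$. Define

$$\pi^\circ=\tfrac12+g_T,\quad p^\circ=\tfrac14+g_A,\quad\omega^\circ=\pi^\circ(1-\pi^\circ),\quad\kappa^\circ=1-2p^\circ-\alpha_0,$$

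$$\pi=\pi^\circ+u_T(\xi_1+\xi_3),\qquad p=p^\circ+u_A(\xi_2+\xi_4),\qquad p_0=p+u\xi_0,$$

$$
\begin{aligned}
-m={}&\varphi g_Y+\eta\Big[p+p(1-p)\frac{\xi_0}u\Big]\\
&+\eta\alpha_0\Big[\pi^\circ+\omega^\circ\frac{\xi_1}{u_T}+\pi^\circ\kappa^\circ\frac{\xi_2}{u_A}+(\omega^\circ\kappa^\circ-w_0)\frac{\xi_3\xi_4}{u_Tu_A}\Big].
\end{aligned}\tag{12}
$$

We check that $m$ is smooth enough. By (11), the first bracketed term has scale $\ell$ and amplitude $(c/c_1)\ell^{s_Y}$. Since $\omega^\circ\kappa^\circ-w_0$ has amplitude $L^\tau$, the second has scale $\lambda$ and amplitude

$$c\lambda^\sigma L^\tau\Big(\frac1{u_T}+\frac1{u_A}+\frac{L^\tau}{u_Tu_A}\Big)\lesssim\frac c{c_1^2}\lambda^{s_Y}.$$

This uses $\sigma\ge s_Y+\max(s_T,s_A)$ and $L^{2\tau}\le\lambda^\tau$.

Choose $c_1$ small and then $c$ small. Assumptions 1–4 then hold, and all conditional probabilities lie in $[0.1,0.9]$.

### C.3 Compare the cluster likelihoods

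Given the design, different clusters are independent under each mixture. Let $q(t,a;\pi,p_0)$ be the probability of $(T,A)=(t,a)$. For a cluster of size $\nu$ and a subset $I$ of it, define

$$\Lambda_I=\mathbb E\Big[\prod_iq\big(t_i,a_i;\pi(x_i),p_0(x_i)\big)\prod_{i\in I}\big(m(x_i)+\eta(x_i)a_i\big)\Big].$$

Expanding the outcome likelihood shows that the two mixtures differ only through the $\Lambda_I$ with $|I|$ odd. Each response pattern has probability at least $10^{-3\nu}$. The cluster therefore contributes at most $C^\nu\max\Lambda_I^2$ to $H^2$, with the maximum over odd $|I|$ and all $(t_i,a_i)$. We bound $\Lambda_I$ in three steps.

**Step 1: always, $|\Lambda_I|\le C^\nu(\rho+1/n)$.**

Expand the product. Each factor indexed by $I$ contributes exactly one of the following *carriers*:

$$g_Y,\quad\eta_0,\quad\frac{\eta_0\xi_0}u,\quad\alpha\eta_0,\quad\frac{\alpha\eta_0\xi_1}{u_T},\quad\frac{\alpha\eta_0\xi_2}{u_A},\quad\frac{\alpha\eta_0\xi_3\xi_4}{u_Tu_A}.$$

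All carriers are bounded, by (11). Every other occurrence of a sign field comes multiplied by its amplitude $u$, $u_T$ or $u_A$. The remaining coefficients have absolute sum at most $C^\nu$.

In each monomial, some type of carrier occurs an odd number of times. There are three cases.

- If it is a constant, it supplies a factor $\eta_0$ or $\alpha\eta_0$.
- If it contains sign fields, symmetry makes the mean zero unless each of those fields also occurs outside the carriers. Those occurrences cancel the denominator of one carrier, again leaving $\eta_0$ or $\alpha\eta_0$.
- If it is $g_Y$, consider the factor involving $g$, which is independent of the rest. If its degree is at most $K$, its mean is $O(|\theta|)$ by Lemma 1(c) and the moment–cumulant formula. Otherwise it is at most $L^{\tau K}\le1/n$.

**Step 2: if all points are at least $2\ell$ apart, $|\Lambda_I|\le C^\nu(\alpha\rho+1/n)$.**

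A Bernoulli mass function $B(y;z)$ satisfies $yB=zB+z(1-z)\partial_zB$. Applying this to $A$ and then to $T$ gives, at $(\pi,p)$,

$$aq=pq+p(1-p)\partial_pq+\tilde q,$$

$$\tilde q=\alpha_0t(q+\kappa\partial_pq)=\alpha_0\big(\pi q+\omega\partial_\pi q+\pi\kappa\partial_pq+\omega\kappa\partial_\pi\partial_pq\big), \tag{13}$$

where $\kappa=1-2p-\alpha_0$. Both $q$ and $\tilde q$ are affine in each of $\pi$ and $p$, because $\partial_pq$ does not depend on $p$.

The values of $\xi_0$ are independent, so we average them point by point. A factor outside $I$ becomes $q(\pi,p)$. A factor in $I$ becomes $qm'+\eta\tilde q$, where $m'$ is $m$ without its first bracketed term. The carriers $\eta_0$ and $\eta_0\xi_0/u$ have disappeared. Repeating Step 1 proves the claim.

**Step 3: if all points are at least $6\lambda$ apart and $G$ vanishes on all triples of distinct points, $|\Lambda_I|\le C^\nu/n$.**

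Now average $\xi_1,\dots,\xi_4$ point by point as well. Write $q^\circ=q(\pi^\circ,p^\circ)$. A factor outside $I$ becomes $q^\circ$. By (12) and (13), a factor in $I$ becomes

$$-\varphi\,\big(g_Yq^\circ-\theta\,\partial_\pi\partial_pq^\circ\big).$$

Thus $\Lambda_I=\mathbb E[e^{-\theta\mathcal D}F(g)]$, where

$$F=\prod_iq_i^\circ\prod_{i\in I}\big(-\varphi(x_i)g_Y(x_i)\big),\qquad\mathcal D=\sum_i\frac{\partial^3}{\partial g_T(x_i)\,\partial g_A(x_i)\,\partial g_Y(x_i)}.$$

The polynomial $F$ is multi-affine and odd in $g_Y$.

Let $\mathcal K$ be the cumulant generating function of these values of $g$, truncated at order $K$. Any polynomial $F'$ of degree at most $K$ satisfies $\mathbb EF'(g)=e^{\mathcal K(\partial)}F'(0)$. By Lemma 1(c,d), the part of $\mathcal K(\partial)$ that is odd in the $g_Y$ derivatives is exactly $\theta\mathcal D$. Hence $e^{\mathcal K(\partial)-\theta\mathcal D}$ is even in those derivatives, and the monomials of $F$ of degree at most $K$ contribute zero.

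On the other monomials, $e^{-\theta\mathcal D}$ only replaces triples of variables by $-\theta$. Since $|g_j|\le L^\tau$ and $|\theta|\le L^{3\tau}$, they contribute at most $C^\nu L^{\tau K}\le C^\nu/n$.

### C.4 Sum over clusters

Only clusters meeting the support of $\varphi$ contribute. Outside an event of probability $o(1)$, they lie within $2h$ of $x_0$. Charge each cluster that fails the condition of Step 2 or Step 3 to an offending pair or triple. By (10), Lemma 1(d) and subadditivity of $H^2$,

$$H^2\lesssim\varepsilon\Big\{n^2h^d\ell^d\rho^2+\big(n^2h^d\lambda^d+n^3h^d\lambda^dL^d\big)(\alpha\rho)^2\Big\}+o(1)=3\varepsilon+o(1).$$

Two simpler cases remain.

- If $\ell<L\le\lambda$, delete $g$, the fields $\xi_1,\dots,\xi_4$ and the second bracket in (12). Steps 1 and 2 suffice, because $nh^d(\alpha\rho)^2\le1$.
- If $\ell\ge L$, delete all fields and set $m=0$. Step 1 suffices, because $nh^d\rho^2\le1$.

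For small $\varepsilon$, Le Cam's bound gives risks of order at least $\beta\wedge\rho$ for $\Delta_Y(x_0)$ and $\alpha(\beta\wedge\rho)$ for $\Phi(x_0)$. This proves the lower bound in Theorem 2 and the second term of the bound on $R_{\rm asym}$.

### C.5 Derive the remaining bounds

**Second term of $R_{\rm med}$.** Use $\rho=\rho_{AY}(1)\wedge\rho_{TY}(\alpha)$. Delete $g,\xi_2,\xi_3,\xi_4$, and set $p^\circ=(1-\alpha_0)/2$ and $w_0=0$, so that $\kappa^\circ=0$. The smoothness of the second bracket now needs only $\alpha\rho\le\lambda^{s_T+s_Y}$, which (F2) provides. In Step 3, each factor in $I$ becomes zero. The rest of the proof is unchanged.

The last three constructions each use one sign field $\xi$ at scale $\ell=\ell(v,\rho)$, with $\xi=0$ if $\ell\ge L$. Write $\bar p_t=1/4+\alpha_0t$.

**First term of all four risks.** Take $(v,\rho)=(\alpha,\rho_{TA}(\alpha))$, $u=c_1\ell^{s_T}$ and

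$$\pi=\tfrac12+u\xi,\qquad p_t=\tfrac14\pm c\alpha\rho\varphi\Big(t-\tfrac12-\frac\xi{4u}\Big),\qquad\mathbb E[Y\mid a,t,x]=\tfrac12+\frac{\beta a}{10}.$$

Given $A$, the outcome carries no information about the sign, so we compare the laws of $(T,A)$.

**Second term of $R_{\rm CFD}$.** Take $(v,\rho)=(1,\rho_{AY}(1))$, $u=c_1\ell^{s_A}$, $\eta=c(\beta\wedge\rho)\varphi$ and

$$\pi=\tfrac12,\qquad p_t=\bar p_t+u\xi,\qquad\mathbb E[Y\mid a,t,x]=\tfrac12\pm\eta\Big(a-\bar p_t-\bar p_t(1-\bar p_t)\frac\xi u\Big).$$

**Second term of $R_{\rm SBD}$.** Take $(v,\rho)=(\alpha,\rho_{TY}(\alpha))$, $u=c_1\ell^{s_T}$, $\eta=c(\beta\wedge\rho)\varphi$ and

$$\pi=\tfrac12+u\xi,\qquad p_t=\bar p_t,\qquad\mathbb E[Y\mid a,t,x]=\tfrac12\pm\eta\Big(a-\tfrac14-\frac{\alpha_0}2-\frac{\alpha_0\xi}{4u}\Big).$$

Without intake, the observed regression is $\tfrac12\pm\alpha_0\eta\,\big(t-\tfrac12-\xi/(4u)\big)$.

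In each construction, (F2) gives the required smoothness when $\ell<L$. When $\xi=0$, it follows from $\gamma\ge\max_js_j$. Step 1 bounds the likelihood difference in a cluster by $C^\nu v\rho$.

If $\ell<L$, the Bernoulli identity makes this difference zero when all points are at least $2\ell$ apart. Hence $H^2\lesssim\varepsilon n^2h^d\ell^d(v\rho)^2+o(1)=\varepsilon+o(1)$. If $\ell\ge L$, the same bound follows from $nh^d(v\rho)^2\le1$.

The separation in $\Phi(x_0)$ is of order $\alpha\beta\rho$ in the first construction and $\alpha(\beta\wedge\rho)$ in the other two. Le Cam's bound completes the proof of Theorem 1. ∎
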